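\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Zn}{\mathbf{Z}^{(n)}}
\newcommand{\hh}{\widehat{h}_{\lambda,N}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bfi}{\bfseries\itshape}

\title{\bf A minimax optimal structure-preserving kernel method\\ on arbitrary Poisson manifolds}
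\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax rate at which a Hamiltonian function of Sobolev regularity can be recovered from noisy samples of its vector field is determined on every smooth Poisson manifold, in a seminorm that vanishes exactly on the Casimir functions. No source or coercivity condition is imposed, and the Poisson tensor may change rank or vanish to any order. The rate is given, with no logarithmic gap, by an explicit integral over the cotangent bundle. It is attained by mollifying the structure-preserving kernel estimator of Hu, Ortega, and Yin. Without this step, that estimator can lose a power of the sample size for every choice of its regularization parameter. The rate is computed for symplectic manifolds, for analytic Poisson structures, and for the duals of all non-abelian finite-dimensional Lie algebras.
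\end{abstract}

\tableofcontents

\section{Introduction}

Poisson manifolds are the phase spaces of many conservative systems, among them rigid bodies, vehicles immersed in a fluid, and point vortices \cite{MR}. The bracket of such a system is often known from its symmetries, while the Hamiltonian has to be inferred from measurements. The Poisson tensor is usually degenerate, and its rank varies from point to point. The measurements therefore carry no information about some components of the Hamiltonian and very little about others.

Hu, Ortega, and Yin \cite{HOY}, extending their Euclidean work \cite{HOY0}, introduced a kernel ridge estimator for this problem. Their convergence theorem assumes the source condition $H=Q^\gamma\psi$, where $0<\gamma<1$ and $Q$ is the covariance operator of the regression. With the best tuning it bounds the error in the reproducing kernel Hilbert space (RKHS) by $N^{-\gamma/(2\gamma+3)}$, where $N$ is the sample size. The exponent becomes $\gamma/(2\gamma+2)$ under a coercivity condition which, $Q$ being compact, requires a finite-dimensional RKHS. The latter exponent has recently been obtained for trajectory data in \cite{HMOV}. The general theory of inverse learning does better. If the eigenvalues of $Q$ decay like $n^{-b}$, the optimal exponent is $\gamma/(2\gamma+1+1/b)$ \cite{BM}, and corresponding results hold for the prediction error \cite{CDV}. Rates in other norms are usually derived from link conditions that compare the forward map with a scale of Hilbert spaces \cite{RHM}. For Sobolev scales such a comparison expresses ellipticity, and the map $h\mapsto X_h$ is elliptic only where the Poisson tensor is non-degenerate.

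Hall and Yatchew \cite{HY} showed that observing partial derivatives can lower the effective dimension of a regression problem; see also \cite{DC}. Recent results on learning with differential information include \cite{PIKS,Dou,BBMR}. The closest to ours is that of Brogat-Motte, Bona-Pellissier, Meanti, and Rosasco \cite{BBMR}. They obtain upper rates for constant-coefficient operators, in the presence of additional observations of function values, by separating the directions that the operator detects from those it does not. Pensky \cite{Pen} studied how a point singularity of the operator changes minimax rates in an inverse problem. To our knowledge, the optimal rate for the recovery of a Hamiltonian of given smoothness was not known even for the bracket of the rigid body.

This paper determines {\it the minimax rate for every smooth Poisson structure and attains it with a closed-form structure-preserving estimator}. The result differs from the convergence theorem of \cite{HOY} in three respects.

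First, the only hypothesis on the Hamiltonian is Sobolev regularity. This covers the quadratic Hamiltonians of the rigid body and the underwater vehicle, which violate the source condition in the experiments of \cite{HOY}. In exchange, we use Sobolev kernels and sampling densities bounded above and below, and we measure the error in seminorms that ignore Casimirs.

Second, the upper and lower bounds agree up to constants and are computed directly from the Poisson tensor. Its zeros determine the exponent, and the places where it has rank two can contribute a logarithm.

Finally, the gain does not come from a finer analysis alone. We prove that the estimator of \cite{HOY} can be polynomially suboptimal however it is tuned, and that one local averaging of its output repairs this.

\paragraph{Main Results.}
Let $(P,B)$ be a $d$-dimensional Poisson manifold with a Riemannian metric $g$. We observe
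\begin{equation}\label{model}
\mathbf{X}^{(n)}=X_H(\Zn)+\bm\varepsilon^{(n)},\qquad n=1,\dots,N,
\end{equation}
at independent random points, and we wish to recover $H$ on a relatively compact domain $U$, which may be all of $P$ if $P$ is closed. Let $K$ be a kernel whose RKHS $\HK$ is a Sobolev space of order $s>d/2+1$. The estimator of \cite{HOY} is
\begin{equation}\label{krr}
\hh:=\mathop{\arg\min}_{h\in\HK}\ \frac1N\sum_{n=1}^N\big|X_h(\Zn)-\mathbf{X}^{(n)}\big|^2+\lambda\|h\|_{\HK}^2 .
\end{equation}
We denote by $\check h_{\lambda,N}$ its mollification at the length scale $\lambda^{1/(2s)}$. An error $e$ is measured by
\[
[e]_0^2:=\inf_{u\in C^\infty(P)}\Big\{\|e-u\|_{L^2(U)}^2+\|X_u\|_{L^2(U)}^2\Big\}.
\]
On symplectic manifolds, and on balls about the origin in duals of compact Lie algebras, $[e]_0$ is equivalent to the $L^2$ distance from $e$ to the Casimirs. Define
\begin{equation}\label{volume}
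\V(\lambda):=\int_{\left\{(z,\xi)\in T^*U\ \mid\ \lambda|\xi|^{2s}\le\min(1,\,|B^\sharp(z)\xi|^2)\right\}}\frac{dz\,d\xi}{1+|B^\sharp(z)\xi|^2},
\end{equation}
and let $\lambda_N$ solve $N\lambda=\V(\lambda)$. Theorem \ref{main} states that, for Gaussian noise,
\[
\inf_{\text{estimators }h}\ \sup_{\|H\|_{\HK}\le R}\E\,[h-H]_0^2\ \asymp\ \sup_{\|H\|_{\HK}\le R}\E\,[\check h_{\lambda_N,N}-H]_0^2\ \asymp\ \lambda_N .
\]
It also treats seminorms of higher order. The paper is organized as follows.

\begin{enumerate}[leftmargin=*]
\item Section \ref{prelim} studies the seminorms and the integral \eqref{volume}. It constructs Weinstein charts with uniform bounds, and a covering of the region where $B$ is small.
\item Section \ref{regression} states the statistical hypotheses and defines the mollified estimator.
\item Section \ref{analysis} contains the upper and lower bounds, the main theorem, and the suboptimality of \eqref{krr}.
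\item Section \ref{examples} computes $\lambda_N$. For the rigid body it is of order $(\log N/N)^{2s/(2s+1)}$, whereas the worst-case risk of \eqref{krr} is at least of order $N^{-(2s-2)/(2s-1)}$.
\end{enumerate}
The longer proofs are given in the appendices.

\section{Preliminaries on Poisson geometry}\label{prelim}

\subsection{Hamiltonian vector fields and errors modulo Casimirs}

Let $B$ be a smooth Poisson tensor on a manifold $P$ of dimension $d\ge2$. The {\bfi Hamiltonian vector field} of $h$ is $X_h=B^\sharp\mathbf{d}h$. In coordinates, $X_h^i=\sum_jB^{ij}\partial_jh$ with $B^{ij}=\{x^i,x^j\}$. We fix a Riemannian metric $g$ and connected, relatively compact open sets $U,\Omega$ with Lipschitz (possibly empty) boundaries, such that $\overline U\subset\Omega$ and $B\not\equiv0$ on $U$. The {\bfi Casimirs on $U$} form the space $\mathcal C(U):=\{C\in C^\infty(P)\mid X_C=0\text{ on }U\}$.

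\medskip
\noindent{\bf Conventions.}\quad The $L^2$ Sobolev space of order $\tau$ is denoted by $W^\tau$. We fix a real $s>d/2+1$. Unless otherwise stated $\lambda>0$ is sufficiently small, and throughout
\[
\delta:=\lambda^{1/(2s)} .
\]
The constants in $\lesssim$ and $\asymp$, and those called $c$ and $C$, depend on the fixed data of the problem and on the orders of the derivatives involved. They never depend on $N$, on $\lambda$, or on base points.

We write $D(z,r)$ for geodesic balls. Choose $r_0\le1$ so that the $2r_0$-neighborhood $\Omega'$ of $U$ has its closure in $\Omega$, and so that each $D(z,2r_0)$, $z\in\overline U$, carries normal coordinates in which $g$, $g^{-1}$, $B$, and their derivatives are uniformly bounded. These coordinates are used on all balls centered at $z$. Three standard facts will be needed.

\begin{description}
\item[(F1)] Since $U$ is Lipschitz, $U\cap D(z,r)$ contains a ball of radius $cr$ whenever $z\in U$ and $r\le r_0$.
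\item[(F2)] (Vitali.) A family of balls centered in $U$, with radii bounded below and at most $r_0/5$, has a finite disjoint subfamily whose fivefold dilates cover its union.
\item[(F3)] (Bramble--Hilbert; see \cite{DS} for real orders.) Let $D\subset\R^m$ be a ball or cube of size $r$, and let $F\in W^\tau(D)$ be $L^2$-orthogonal to the polynomials of degree less than $\tau$. Then the function obtained by rescaling $D$ to unit size has $W^\tau$ norm $\lesssim r^{\tau-m/2}|F|_{\tau,D}$. Here $|F|_{\tau,D}$ is the top-order Sobolev--Slobodeckij seminorm, whose square is superadditive over disjoint sets.
\end{description}

The following seminorms are instances of Peetre's $K$-functional \cite{BL}.

\begin{definition}[{\bf Error seminorms}]
For an integer $k\ge0$ and $e\in W^k(U)$, set
\[
[e]_k^2:=\inf_{u\in C^\infty(P)}\Big\{\|e-u\|_{W^k(U)}^2+\|X_u\|_{W^k(U)}^2\Big\}.
\]
\end{definition}

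This is the squared distance from $(e,0)$ to the linear space of pairs $(u,X_u)$. Hence $[e]_k=\|\Pi_ke\|$ for a bounded linear map $\Pi_k$ from $W^k(U)$ to a separable Hilbert space.

\begin{proposition}\label{seminorm}
\begin{enumerate}[label={\bf(\roman*)}]
\item We have $\|X_e\|_{W^{k-1}(U)}\lesssim[e]_k\le\inf_{C\in\mathcal C(U)}\|e-C\|_{W^k(U)}$. In particular, $e\in C^\infty(P)$ satisfies $[e]_k=0$ exactly when $e\in\mathcal C(U)$.
\item If $\phi$ is the time-one map of $X_f$ with $f\in C_c^\infty(U)$, then $\|e\circ\phi-e\|_{L^2(U)}\le C_f[e]_0$.
\item We have $[e]_k\asymp\inf_{C\in\mathcal C(U)}\|e-C\|_{W^k(U)}$ in each of the following cases: $B$ is non-degenerate on $\overline U$; $\overline U$ is a cube in a Darboux--Weinstein chart of constant rank; $U$ is an invariant domain in the dual of the Lie algebra of a compact connected group $G$.
\end{enumerate}
\end{proposition}

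\begin{proof}
For (i), write $X_e=X_{e-u}+X_u$ on the left and take $u=C$ on the right. For (ii), use $u\circ\phi-u=\int_0^1\{u,f\}\circ\phi_t\,dt$, the bound $|\{u,f\}|\le|\mathbf df||X_u|$, and the $L^2$ boundedness of composition with the flow $\phi_t$.

For (iii), it suffices to find for each $u$ a Casimir with $\|u-C\|_{W^k}\lesssim\|X_u\|_{W^k}$. In the first two cases, take the mean of $u$ over $U$, respectively over the symplectic variables, and apply the Poincar\'e inequality to $u$ and its transverse derivatives. In the third, average $u$ over $G$. Every element of $G$ is the exponential of a vector in a fixed bounded set. It therefore acts as the time-one map of a linear Hamiltonian of bounded norm, and the identity used for (ii) gives the estimate.
\end{proof}

On a general Poisson manifold the distance to the Casimirs admits no rate at all (Example \ref{liouville}). This is the reason for working with $[\,\cdot\,]_k$.

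\subsection{The phase-space integral}

The nonzero singular values of $B^\sharp(z)$ come in equal pairs. Let $\beta_1(z)\ge\beta_2(z)$ be the values of the two largest pairs, with $\beta_2=0$ if $d\le3$. Both functions are Lipschitz on $\Omega'$. Let $v_\lambda(z)$ be the integral over the fiber $T_z^*P$ in \eqref{volume}, so that $\V(\lambda)=\int_Uv_\lambda$, and put
\[
\V^+(\lambda):=\int_{U\cap\{\beta_1\ge\delta\}}v_\lambda .
\]

\begin{lemma}\label{fiber}
Fix $A\ge1$. At every point,
\begin{equation}\label{vsmall}
v_\lambda\lesssim\delta^{-d}\min\big\{1,(\beta_1/\delta)^{d/(s-1)}\big\},
\end{equation}
and the two sides are comparable where $\beta_1\le A\delta$. Where $\beta_1\ge\delta/A$,
\begin{equation}\label{vlarge}
v_\lambda\asymp\int_{|\xi|\le1/\delta}\frac{d\xi}{1+|B^\sharp\xi|^2}
\asymp\frac{\delta^{2-d}}{\beta_1^2}\log\Big(2+\frac{\beta_1}{\delta+\beta_2}\Big)
\asymp\frac{\delta^{2-d}}{\beta_1^2}\log\Big(2+\frac{\beta_1}{\sqrt{\delta\beta_1}+\beta_2}\Big).
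\end{equation}
\end{lemma}

\begin{proof}
Put $\varrho=\delta^{-1}(\beta_1/\delta)^{1/(s-1)}$. The domain of integration lies in $\{|\xi|\le\min(\delta^{-1},\varrho)\}$, which proves \eqref{vsmall}. If $\beta_1\le A\delta$, the domain contains $\{|\xi|\le c\varrho,\ |B^\sharp\xi|\ge\beta_1|\xi|/2\}$ and the integrand is at least $(1+A^2)^{-1}$. This gives the reverse bound, and also \eqref{vlarge} when $\beta_1\asymp\delta$.

Let now $\beta_1\ge4\delta$. In a suitable orthonormal basis, $\xi=(\xi',\xi'')\in\R^2\times\R^{d-2}$ and $|B^\sharp\xi|^2=\beta_1^2|\xi'|^2+a^2$, where $a=a(\xi'')$ satisfies $\beta_2|\xi_3|\le a\le\beta_2|\xi''|$. Terms involving $\xi''$ are omitted if $d=2$. For $|\xi''|\le1/\delta$, integration over $|\xi'|\le1/\delta$ gives
\[
\frac{\pi}{\beta_1^2}\log\Big(1+\frac{\beta_1^2}{\delta^2(1+a^2)}\Big)
\le\frac{\pi}{\beta_1^2}\Big[\log\Big(1+\frac{\beta_1^2}{\delta^2+\beta_2^2}\Big)+2\log\frac1{|\delta\xi_3|}\Big].
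\]
Integrating in $\xi''$ proves the upper bound. For the lower bound, the domain of $v_\lambda$ contains the set where $1/\beta_1\le|\xi'|\le1/(2\delta)$ and $|\xi''|\le1/(2\delta)$. There the integral in $\xi'$ is at least
\[
\frac{\pi}{\beta_1^{2}}\log\Big(1+\frac{\beta_1^2/4-\delta^2}{2\delta^2+\beta_2^2}\Big)\gtrsim\frac1{\beta_1^2}\log\Big(2+\frac{\beta_1}{\delta+\beta_2}\Big).
\]
The last comparison in \eqref{vlarge} follows from $(\sqrt x+y)^2\lesssim x+y\lesssim\sqrt x+y$, with $x=\delta/\beta_1$ and $y=\beta_2/\beta_1$.
\end{proof}

Since $\beta_1$ is bounded below on some open subset of $U$, we obtain
\begin{equation}\label{range}
\delta^{2-d}\lesssim\V^+(\lambda)\le\V(\lambda)\lesssim\delta^{-d},\qquad\text{and}\quad\V(\lambda)\gtrsim\log(1/\delta)\ \text{ if }d=2 .
\end{equation}
We say that $B$ has {\bfi mild zeros} if, for some $A>1$ and all small $t$,
\[
\vol(U\cap\{\beta_1\le t\})\le\tfrac12\vol(U\cap\{\beta_1\le At\}).
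\]
In that case $\vol(U\cap\{\beta_1\le\delta\})\le\vol(U\cap\{\delta<\beta_1\le A\delta\})\lesssim\delta^d\V^+$, and Lemma \ref{fiber} yields
\begin{equation}\label{mild}
\V(\lambda)\asymp\V^+(\lambda)\asymp\int_U\int_{|\xi|\le1/\delta}\frac{d\xi\,dz}{1+|B^\sharp(z)\xi|^2}.
\end{equation}

\subsection{Local coordinates and coverings}

We first record a uniform version of one step of Weinstein's splitting theorem \cite{Wei}. Points of the cube $\II=(-1,1)^d$ are written $(w,y)$, with $w=(q,p)\in\R^2$ and $y\in\R^{d-2}$.

\begin{lemma}[{\bf Uniform splitting charts}]\label{chart}
There is $c_0>0$ with the following property. Let $z\in U$, $\rho=\beta_1(z)$, and $0<t\le c_0\rho$. Then $t\le r_0$, we have $\rho/2\le\beta_1\le2\rho$ on $D(z,t)$, and there is an embedding $\Psi:\II\to D(z,t)$ with $\Psi(0)=z$ such that:
\begin{enumerate}[label={\bf(\roman*)}]
\item In normal coordinates, $t^{-1}\Psi$ is bi-Lipschitz, and it and its inverse have bounded derivatives of all orders.
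\item There are matrix functions $M(w,y)$ and $B^\perp(y)$ such that, for every $h$ and $f=h\circ\Psi$,
\begin{equation}\label{split}
X_h\circ\Psi=\frac\rho t\,M\cdot\big(\partial_pf,\,-\partial_qf,\,B^\perp\nabla_yf\big),\qquad\beta_2\circ\Psi\asymp\rho\,|B^\perp| .
\end{equation}
The matrices $M$, $M^{-1}$, and $B^\perp$ are bounded together with all their derivatives.
\end{enumerate}
All the bounds are independent of $z$ and $t$.
\end{lemma}

\begin{proof}
The claim on $\beta_1$ holds because $\beta_1$ is Lipschitz. In normal coordinates at $z$, let $\widetilde B(x)=\rho^{-1}B(\rho x)$. This is a Poisson tensor on a ball of fixed radius, with uniformly bounded derivatives of all orders. After an orthogonal change of variables, $\widetilde B(0)$ is block diagonal with first block $\partial_1\wedge\partial_2$.

Work with the bracket of $\widetilde B$. Put $p=x^2$, so that $X_p(0)=\partial_1$. Let $q(x)$ be the time that the flow of $X_p$ takes to go from $\{x^1=0\}$ to $x$. Then $\{q,p\}=1$, $X_q(0)=-\partial_2$, and $X_q$ and $X_p$ commute. The map $\widetilde\Psi(a,b,y)=\exp(aX_p-bX_q)(0,0,y)$ has the identity as its differential at $0$, and $(q,p)\circ\widetilde\Psi=(a,b)$. The new coordinates $y_i$ are invariant under both flows, so they Poisson commute with $q$ and $p$. By the Jacobi identity, so do their brackets. Thus $\widetilde\Psi$ pulls $\widetilde B$ back to the sum of $\partial_q\wedge\partial_p$ and a tensor in the variables $y$ alone.

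The construction uses only flows and the inverse function theorem at a point where the differential is the identity. The size of its domain and all derivative bounds therefore depend only on the bounds for $\widetilde B$. For small $c_0$, the map $\Psi(x)=\rho\widetilde\Psi\big(tx/(2\sqrt d\rho)\big)$ satisfies (i). It pulls $B$ back to $4d\rho t^{-2}(\partial_q\wedge\partial_p+B^\perp(y))$, which gives the first part of \eqref{split} with $M=4d\,t^{-1}D\Psi$. The third singular value of $\partial_q\wedge\partial_p+B^\perp$ lies between $\min(1,|B^\perp|)$ and $|B^\perp|$, which gives the second.
\end{proof}

Where $\beta_1\lesssim\delta$ these charts are too small to be useful. There we use a stopping-time covering, in the spirit of Birman and Solomyak \cite{BS} and of Fefferman and Phong \cite{Fef}. The proof is in Appendix \ref{app-cover}.

\begin{lemma}[{\bf Covering near the zeros}]\label{cover}
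Fix $A\ge1$. The set $U\cap\{\beta_1\le A\delta\}$ is covered by balls $D_j=D(z_j,\ell_j)$, $j\in\mathcal J$, with $z_j\in U$ and $c\delta\le\ell_j\le r_0$, such that:
\begin{enumerate}[label={\bf(\roman*)}]
\item $\beta_1\le m_j:=\delta^s\ell_j^{1-s}$ on $D_j$, and $\#\mathcal J\lesssim\V(\lambda)$.
\item There is a subset $\mathcal J_0\subset\mathcal J$ with $\V(\lambda)\lesssim\V^+(\lambda)+\#\mathcal J_0$, and there are disjoint coordinate balls $D_j'\subset U\cap D_j$, $j\in\mathcal J_0$, of radii $\asymp\ell_j$, on each of which some component satisfies $B^{ab}\gtrsim m_j$.
\end{enumerate}
\end{lemma}

\section{Mollified kernel regressions on Poisson manifolds}\label{regression}

\subsection{The learning problem}

The following hypotheses on \eqref{model} are in force from now on.

\begin{assumption}\label{ass}
\begin{enumerate}[label={\bf(\roman*)}]
\item Restriction to $\Omega$ maps $\HK$ continuously onto $W^s(\Omega)$.
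\item The $\Zn$ are IID in $\Omega$, with a density bounded above and away from zero.
\item Given the sample points, the $\bm\varepsilon^{(n)}\in T_{\Zn}P$ are independent and centered, with covariances at most $\sigma^2I$.
\end{enumerate}
\end{assumption}

Part (i) holds for the Mat\'ern kernel with Fourier transform $(1+|\xi|^2)^{-s}$ on $\R^d$, and for restrictions of suitable Mat\'ern kernels to closed submanifolds \cite{FW}. By the open mapping theorem, every function in $W^s(\Omega)$ extends to an element of $\HK$ of comparable norm. We use such extensions without further mention. By {\bfi Gaussian noise} we mean that the conditional laws in (iii) are $\mathcal N(0,\sigma^2I)$ with $\sigma>0$.

\subsection{Operator representation of the ridge estimator}

Since $s-1>d/2$, the maps $h\mapsto X_h(z)$, $z\in\Omega$, are uniformly bounded on $\HK$. As in \cite{HOY}, define the empirical covariance operator by
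\[
\langle Q_Nh,h'\rangle_{\HK}=\frac1N\sum_ng\big(X_h(\Zn),X_{h'}(\Zn)\big).
\]
We use two further Hilbert norms on $\HK$:
\[
\|h\|_{\lambda,N}^2:=\langle(Q_N+\lambda)h,h\rangle_{\HK},\qquad
\|h\|_\lambda^2:=\|X_h\|_{L^2(\Omega')}^2+\lambda\|h\|_{\HK}^2 .
\]
Write $\overline h:=(Q_N+\lambda)^{-1}Q_Nh$. The normal equation of \eqref{krr} gives $\hh=\overline H+\nu_N$, where
\begin{equation}\label{noise}
\langle\nu_N,h\rangle_{\lambda,N}=\frac1N\sum_ng\big(\bm\varepsilon^{(n)},X_h(\Zn)\big)\quad\text{for all }h\in\HK .
\end{equation}
Since $\overline h-h=-\lambda(Q_N+\lambda)^{-1}h$, we also have, for every $\lambda>0$,
\begin{equation}\label{bias}
\|\overline h-h\|_{\lambda,N}^2\le\lambda\|h\|_{\HK}^2 .
\end{equation}
The two norms are compared by a sampling inequality of a kind familiar in scattered data approximation \cite{NWW}.

\begin{lemma}\label{sampling}
Let $a=1-d/(2s-2)>0$. There is an event $\mathcal G_N$, determined by the sample points and of probability at least $1-C\exp(-cN^a)$, on which $\|h\|_\lambda\lesssim\|h\|_{\lambda,N}$ for all $h\in\HK$ and all $\lambda\ge1/N$.
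\end{lemma}

\begin{proof}
Cover $\overline{\Omega'}$ by finitely many closed coordinate cubes in $\Omega$. Divide them into cubes $I$ of side $r\asymp N^{-1/(2s-2)}$, and each $I$ into $n_1^d$ equal subcubes. By equivalence of norms on polynomials, the constant $n_1$ can be chosen so that $\sup_I|T|\le2\max_\Xi|T|$ whenever $T$ has degree less than $s-1$ and $\Xi\subset I$ meets every subcube. Let $\mathcal G_N$ be the event that every subcube contains at least half its expected number of sample points. That number is $\asymp Nr^d\asymp N^a$, so the Chernoff and union bounds give the stated probability.

Let $F$ be a component of $X_h$. Form $\Xi$ by choosing, in each subcube of $I$, a sample point that minimizes $|F|$. By (F3) and the Sobolev embedding, $F$ is uniformly within $Cr^{s-1-d/2}|F|_{s-1,I}$ of a polynomial of degree less than $s-1$. Hence, on $\mathcal G_N$,
\[
\|F\|_{L^2(I)}^2\lesssim r^d\max_\Xi F^2+r^{2s-2}|F|_{s-1,I}^2\lesssim\frac1N\sum_{\Zn\in I}F(\Zn)^2+\frac1N|F|_{s-1,I}^2 .
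\]
Sum over $I$ and use $\|X_h\|_{W^{s-1}(\Omega)}\lesssim\|h\|_{\HK}$.
\end{proof}

\subsection{The mollified estimator}

Fix finitely many smooth functions $\chi_a$, each compactly supported in a chart inside $\Omega'$, whose sum is one near $\overline U$. Fix $\eta\in C_c^\infty(\R^d)$ with integral one and with vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\eta_\delta=\delta^{-d}\eta(\cdot/\delta)$ and
\[
S_\lambda h:=\sum_a\eta_\delta*(\chi_ah)\in C_c^\infty(\Omega'),
\]
where each convolution is taken in its own chart.

\begin{definition}
The {\bfi mollified structure-preserving kernel estimator} is $\check h_{\lambda,N}:=S_\lambda\hh$.
\end{definition}

The learned vector field is again Hamiltonian. The closed formula in the Differential Representer Theorem of \cite{HOY} carries over with the same coefficients: one only applies $S_\lambda$ to the free variable of the kernel. The idea of improving an approximation by local averaging is classical for finite elements \cite{BSch}.

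\begin{lemma}\label{mollifier}
Let $j\ge0$ and $0\le k<s$ be integers, and let $V$ be a smooth vector field. Then
\begin{align}
&\delta^j|\nabla^jS_\lambda h(z)|\lesssim\delta^{-d}\int_{D(z,C\delta)}|h|\qquad\text{for }z\in U,\label{S1}\\
&\delta^j\|S_\lambda h\|_{W^{s+j}(\Omega)}+\delta^{k-s}\|h-S_\lambda h\|_{W^k(U)}+\delta^{k-s}\|[V,S_\lambda]h\|_{W^k(U)}\lesssim\|h\|_{W^s(\Omega)},\label{S2}\\
&\delta^k[S_\lambda h]_k\lesssim\|h\|_\lambda .\label{S3}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{S1}, the bound on the first term of \eqref{S2}, and the bound $\delta^k\|S_\lambda h\|_{W^k}\lesssim\|h\|_{L^2(\Omega')}$ follow by differentiating $\eta_\delta$. By the moment conditions, the symbols $\delta^{k-s}(1-\widehat\eta(\delta\xi))$ form a bounded subset of $S^{s-k}_{1,0}$. Hence the operators $\delta^{k-s}\sum_a(I-\eta_\delta*)\chi_a$ form a bounded family of pseudodifferential operators of order $s-k$, with kernels supported in a fixed compact subset of $\Omega'\times\Omega'$. The same holds for their commutators with $V$. Such families are uniformly bounded from $W^s$ to $W^k$ \cite[Section 18.1]{Hor}. Since $\sum_a\chi_a=1$ on $U$, this proves \eqref{S2}.

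Choose finitely many smooth functions $f_i$ whose differentials span $T^*P$ over $\overline\Omega$, and let $V_i=X_{f_i}$. Then $V_ih=-\mathbf df_i(X_h)$. Taking $u=S_\lambda h$ in the definition of the seminorm, we obtain
\[
[S_\lambda h]_k\lesssim\sum_i\big\|S_\lambda V_ih+[V_i,S_\lambda]h\big\|_{W^k(U)}\lesssim\delta^{-k}\|X_h\|_{L^2(\Omega')}+\delta^{s-k}\|h\|_{\HK},
\]
which is \eqref{S3}.
\end{proof}

\section{Error analysis and minimax optimality}\label{analysis}

We split the reconstruction error as
\begin{equation}\label{decomp}
\check h_{\lambda,N}-H=\underbrace{S_\lambda\nu_N}_{\text{Noise error}}+\underbrace{S_\lambda(\overline H-H)}_{\text{Regularization error}}+\underbrace{S_\lambda H-H}_{\text{Mollification error}} .
\end{equation}
The last two terms are controlled by the results of Section \ref{regression}. The geometry enters through the first, by means of the following estimate, which is proved in Appendix \ref{app-trace}.

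\begin{proposition}[{\bf Trace estimate}]\label{trace}
For every integer $0\le k<s$, the operator $T=\delta^k\Pi_kS_\lambda$, defined on the Hilbert space $(\HK,\|\cdot\|_\lambda)$, has Hilbert--Schmidt norm $\|T\|_{\rm HS}^2\lesssim\V(\lambda)$.
\end{proposition}

\begin{theorem}[{\bf Error bound for a fixed regularization parameter}]\label{upper}
There is $\lambda_0>0$ such that, for $1/N\le\lambda\le\lambda_0$, all $H\in\HK$, and every integer $0\le k<s$,
\[
\E\,[\check h_{\lambda,N}-H]_k^2\lesssim\lambda^{-k/s}\Big(\lambda\|H\|_{\HK}^2+\frac{\sigma^2\V(\lambda)}N\Big).
\]
\end{theorem}

\begin{proof}
Write $\E_{\bm\varepsilon}$ for the expectation given the sample points, and work first on $\mathcal G_N$. By \eqref{S3}, Lemma \ref{sampling}, \eqref{bias}, and \eqref{S2}, the last two terms of \eqref{decomp} have seminorm $\lesssim\delta^{s-k}\|H\|_{\HK}$.

By \eqref{noise}, $\E_{\bm\varepsilon}\langle\nu_N,h\rangle_{\lambda,N}^2\le\sigma^2N^{-1}\|h\|_{\lambda,N}^2$. The Riesz theorem and Lemma \ref{sampling} then give, for every continuous linear functional $L$,
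\[
\E_{\bm\varepsilon}L(\nu_N)^2\le\frac{\sigma^2}N\sup_{h\neq0}\frac{L(h)^2}{\|h\|_{\lambda,N}^2}\lesssim\frac{\sigma^2}N\sup_{h\ne0}\frac{L(h)^2}{\|h\|_\lambda^2}.
\]
Apply this to the coordinates of $T$ in an orthonormal basis of its target, and sum. Proposition \ref{trace} yields $\delta^{2k}\E_{\bm\varepsilon}[S_\lambda\nu_N]_k^2\lesssim\sigma^2\V(\lambda)/N$.

Outside $\mathcal G_N$ we use $[S_\lambda h]_k\lesssim\|h\|_{\HK}$, $\|\overline H\|_{\HK}\le\|H\|_{\HK}$, and $\E_{\bm\varepsilon}\|\nu_N\|_{\HK}^2\lesssim\sigma^2/(N\lambda^2)\le\sigma^2N$. This event contributes at most $C(\|H\|_{\HK}^2+\sigma^2N)\exp(-cN^a)\lesssim(\|H\|_{\HK}^2+\sigma^2)/N$. That term is absorbed, since $\lambda\ge1/N$ and $\V\gtrsim1$.
\end{proof}

For fixed $R>0$, define the {\bfi minimax risk}
\[
\mathcal R_k(N):=\inf_h\ \sup_{\|H\|_{\HK}\le R}\E\,[h-H]_k^2 .
\]
The infimum runs over all measurable functions of the data with values in $W^k(U)$. They may depend on the sampling density. The next result is proved in Appendix \ref{app-lower}.

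\begin{proposition}[{\bf Lower bounds}]\label{lower}
For Gaussian noise and all small $\lambda$, we have $\mathcal R_0(N)\gtrsim\min\{\lambda,\V(\lambda)/N\}$. If $d\ge3$, then also $\mathcal R_k(N)\gtrsim\lambda^{-k/s}\min\{\lambda,\V^+(\lambda)/N\}$ for every integer $0\le k<s$.
\end{proposition}

The function $\V$ is positive and non-increasing. It is continuous because the boundary of the domain in \eqref{volume} meets each ray of a fiber in at most one nonzero point. The equation
\begin{equation}\label{fixed}
N\lambda_N=\V(\lambda_N)
\end{equation}
therefore has a unique solution. By \eqref{range}, $N\lambda_N\to\infty$ and
\begin{equation}\label{between}
N^{-2s/(2s+d-2)}\lesssim\lambda_N\lesssim N^{-2s/(2s+d)} .
\end{equation}

\begin{theorem}[{\bf Minimax rates on arbitrary Poisson manifolds}]\label{main}
Let $B$ be any smooth Poisson tensor that does not vanish identically on $U$. Suppose that Assumption \ref{ass} holds with $s>d/2+1$, and let $\lambda_N$ solve \eqref{fixed}. The following statements hold for all large $N$.
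\begin{enumerate}[label={\bf(\roman*)}]
\item For every integer $0\le k<s$,
\[
\sup_{\|H\|_{\HK}\le R}\E\,[\check h_{\lambda_N,N}-H]_k^2\lesssim\lambda_N^{1-k/s}.
\]
\item For Gaussian noise, $\mathcal R_0(N)\asymp\lambda_N$.
\item For Gaussian noise, if $d\ge3$ and $B$ has mild zeros, then $\mathcal R_k(N)\asymp\lambda_N^{1-k/s}$ for every integer $0\le k<s$.
\end{enumerate}
In the cases listed in Proposition \ref{seminorm}(iii), these statements also hold for the $W^k(U)$ distance to the Casimirs.
\end{theorem}

\begin{proof}
Take $\lambda=\lambda_N$ in Theorem \ref{upper} and Proposition \ref{lower}. For (iii), use \eqref{mild} as well.
\end{proof}

By Lemma \ref{fiber}, multiplying $\lambda$ by a constant changes $\V$ by a bounded factor. Any $\lambda\asymp\lambda_N$ thus gives the same rates.

\begin{remark}[{\bf Comparison with rates under source conditions}]
Without a source condition, the general theory \cite{CDV,BM} bounds the squared $L^2$ error of the vector field, and hence $[\,\cdot\,]_0^2$, at the rate $N^{-(2s-2)/(2s-2+d)}$. By \eqref{between}, $\lambda_N$ is polynomially smaller on every Poisson manifold.

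To compare with \cite{HOY}, let $P=U$ be closed and let the sampling density be smooth. Let $k>d/2+1$ be an integer, and let $Q$ be the covariance operator for the RKHS $W^k(P)$ with norm $\|(1+\Delta)^{k/2}h\|_{L^2}$. Then $(1+\Delta)^kQ$ is a differential operator of order two, so $(1+\Delta)^{k-1}Q$ is bounded on $W^k$. By the Heinz inequality, so is $(1+\Delta)^{\gamma(k-1)}Q^\gamma$. The source set of exponent $\gamma$ therefore lies in a ball of $W^s$ with $s=k+2\gamma(k-1)$. Using a kernel of order $s$, Theorem \ref{main} bounds the root mean square error in $[\,\cdot\,]_k$, on that whole ball, by
\[
CN^{-\gamma/(2\gamma+1+\vartheta)},\qquad\vartheta=\frac{d+2}{2k-2}<2 .
\]
The exponent of \cite{HOY} corresponds to $\vartheta=2$. If $B$ has rank at least four everywhere, Example \ref{regular} improves $\vartheta$ to $d/(2k-2)$. This is the exponent that \cite{BM} gives on the source set for the Sobolev eigenvalue decay $b=(2k-2)/d$. On a symplectic manifold, $[\,\cdot\,]_k$ is equivalent to the RKHS norm modulo constants.
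\end{remark}

The mollification cannot be omitted, as the following result shows. It is proved in Appendix \ref{app-sub}.

\begin{proposition}[{\bf Suboptimality without mollification}]\label{sub}
Suppose that the noise is Gaussian and that at some point of $U$ the rank of $B$ is neither $0$ nor $d$. Then, for large $N$,
\[
\inf_{\lambda>0}\ \sup_{\|H\|_{\HK}\le R}\E\,[\hh-H]_0^2\gtrsim N^{-(2s-2)/(2s+d-4)} .
\]
\end{proposition}

Here $d\ge3$, so this bound is polynomially larger than $N^{-2s/(2s+d-2)}$. We shall see that the latter is the minimax rate, up to a logarithm, for every tensor without zeros, for the rigid body, and for the underwater vehicle.

\section{Examples and explicit rates}\label{examples}

We say that $B$ has {\bfi type} $(\theta,n)$ on $U$ if $\V(\lambda)\asymp\delta^{\theta-d}\log^n(1/\delta)$. In that case \eqref{fixed} gives
\begin{equation}\label{rate}
\lambda_N\asymp\Big(\frac{\log^nN}{N}\Big)^{2s/(2s+d-\theta)} .
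\end{equation}

\subsection{Lie--Poisson systems}

\begin{corollary}\label{lie}
Let $\mathfrak g$ be a non-abelian Lie algebra of dimension $d$, let $U\subset\mathfrak g^*$ contain the origin, and put $m=\dim[\mathfrak g,\mathfrak g]$. Let $\iota=1$ if all coadjoint orbits have dimension at most two, and $\iota=0$ otherwise. Then the Lie--Poisson tensor has mild zeros, and its type is
\[
(1,0)\ \text{ if }m=1,\qquad(2,1+\iota)\ \text{ if }m=2,\qquad(2,\iota)\ \text{ if }m\ge3 .
\]
\end{corollary}

\begin{proof}
By Lemma \ref{fiber}, the order of $\V$ does not depend on the metric, which we take to be Euclidean. The tensor $B(\mu)=\pm\langle\mu,[\cdot,\cdot]\rangle$ is an injective linear function of the restriction of $\mu$ to $[\mathfrak g,\mathfrak g]$. Hence $\beta_1$ is a norm of that restriction, $\vol(U\cap\{\beta_1\le t\})\asymp t^m$, and the zeros are mild.

If $\iota=1$, then $\beta_2=0$. If $\iota=0$, the first logarithm in \eqref{vlarge} lies between $\log2$ and $\log(2+\beta_1/\beta_2)$. The latter function is homogeneous of degree zero. It is integrable on the unit sphere of $\R^m$, because $\beta_1\beta_2\asymp|B\wedge B|$ and $B\wedge B$ is a nonzero homogeneous polynomial. In both cases, polar coordinates give
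\[
\V^+(\lambda)\asymp\delta^{2-d}\int_\delta^1r^{m-3}\log^\iota(2+r/\delta)\,dr ,
\]
and the result follows from \eqref{mild}.
\end{proof}

The rigid body has $m=d=3$ and $\iota=1$. The underwater vehicle, with $\mathfrak g=\mathfrak{so}(3)\ltimes(\R^3\times\R^3)$, has $m=d=9$ and $\iota=0$.

\subsection{Symplectic, analytic, and irrational Poisson structures}

\begin{example}[{\bf Tensors without zeros}]\label{regular}
If $B$ has no zeros in $\overline U$, the mild zeros condition holds trivially, and \eqref{vlarge} gives $\delta^{2-d}\lesssim\V\lesssim\delta^{2-d}\log(1/\delta)$. The type is $(2,0)$ if the rank is at least four on $\overline U$. It is $(2,1)$ if the rank is two on an open subset of $U$. This covers all symplectic manifolds.
\end{example}

For analytic structures we use the following consequence of the resolution of singularities \cite[Chapter 7]{AGV}, \cite[Theorem 7.1]{Wat}. Let $F\not\equiv0$ be real analytic near a closed cube and have a zero in it. Then the volume of $\{|F|\le t\}$ in the cube is $\asymp t^a\log^m(1/t)$ as $t\to0$, for a rational $a>0$ and an integer $m\ge0$. The number $a$ is called the real log canonical threshold.

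\begin{corollary}[{\bf Analytic Poisson structures}]
Let $P=U$ be a closed real analytic Poisson manifold. Then $B$ has mild zeros, and
\[
\vol\{(z,\xi)\in T^*P\mid|\xi|\le1,\ |B^\sharp(z)\xi|\le t\}\asymp t^a\log^m(1/t)
\]
for a rational $a>0$ and an integer $m\ge0$. The type of $B$ is $(a,m)$ if $a<2$, $(2,m+1)$ if $a=2$, and $(2,0)$ if $a>2$.
\end{corollary}

\begin{proof}
In finitely many analytic coordinate cubes, apply the quoted fact to the squared Euclidean norms of $B(x)$ and of $B(x)\xi$. This proves the first two claims. After rescaling $\xi$, \eqref{mild} shows that $\V$ is comparable to $\delta^{2-d}\sum_tt^{a-2}\log^m(1/t)$, where $t$ runs over the powers of two in $[\delta,1/2]$. Evaluating this sum gives the three cases.
\end{proof}

For instance, for an integer $j\ge1$, a direct integration of \eqref{vlarge} shows that $x^j\partial_x\wedge\partial_y$ has type $(1/j,0)$ on a square about the origin.

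\begin{example}[{\bf No universal rate for the distance to the Casimirs}]\label{liouville}
Small divisors are known to affect minimax rates in deconvolution \cite{JR}, and they appear here too. Let $P=U=\R^3/\mathbb Z^3$ and $B=(\partial_1+\alpha\partial_2)\wedge\partial_3$, with $\alpha\in(0,1)$ irrational and with Gaussian noise. The Casimirs are the constants.

Given any positive sequence $a_N\to0$, construct the convergents $p_j/q_j$ of $\alpha$ recursively. Choose $N_j>N_{j-1}$ with $a_{N_j}\le q_j^{-2s}/j$, and then choose the next partial quotient so that $q_{j+1}\ge N_j$. The functions $H_j=cq_j^{-s}\cos2\pi(p_jx_1-q_jx_2)$ lie in the ball of radius $R$, and $|X_{H_j}|\lesssim|p_j-\alpha q_j|\le1/N_j$. With $N_j$ observations, the laws of the data under $H_j$ and $-H_j$ have Kullback--Leibler divergence $O(1/N_j)$. The $L^2$ distance between these two functions modulo constants is $\asymp q_j^{-s}$. By the two-point bound \cite[Section 2.3]{Tsy}, the minimax squared distance to the Casimirs is $\gtrsim ja_{N_j}$. It is therefore not $O(a_N)$.
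\end{example}

\section{Conclusion}

We have determined the minimax rate for learning a Sobolev Hamiltonian on any smooth Poisson manifold, in a seminorm that ignores exactly the Casimirs. The rate solves one scalar equation built from the Poisson tensor, and a local average of the structure-preserving kernel estimator attains it. Table \ref{tab} collects several cases.

Some questions remain open. For $k\ge1$ we proved matching lower bounds only when $d\ge3$ and the zeros are mild. The tuning uses the smoothness $s$, and the analysis does not cover Gaussian kernels or trajectory data.

\begin{table}[ht]
\centering
\caption{Minimax risk $\mathcal R_0(N)$. In the Lie--Poisson cases, $U$ contains the origin.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|l}
\hline
Phase space & $d$ & Type & Order of $\mathcal R_0(N)$\\
\hline
Symplectic surface & $2$ & $(2,1)$ & $\log N/N$\\
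Symplectic manifold, such as $S^2\times S^2$ & $\ge4$ & $(2,0)$ & $N^{-2s/(2s+d-2)}$\\
Rigid body, $\mathfrak{so}(3)^*$ & $3$ & $(2,1)$ & $(\log N/N)^{2s/(2s+1)}$\\
$\mathfrak{se}(2)^*$ & $3$ & $(2,2)$ & $(\log^2N/N)^{2s/(2s+1)}$\\
Dual of the Heisenberg algebra & $3$ & $(1,0)$ & $N^{-s/(s+1)}$\\
Underwater vehicle & $9$ & $(2,0)$ & $N^{-2s/(2s+7)}$\\
\hline
\end{tabular}
\end{table}

\appendix
\section{Appendices}

\subsection{The proof of Lemma \ref{cover}}\label{app-cover}

For $z\in U$ with $\beta_1(z)\le A\delta$, let $\ell(z)$ be the largest $r\le r_0$ such that $r^{s-1}\sup_{D(z,r)}\beta_1\le\delta^s$. Since $\beta_1$ is Lipschitz, $\ell(z)\ge c\delta$. By (F2) there are disjoint balls $D(z_j,\ell_j/5)$, with $\ell_j=\ell(z_j)$, whose dilates $D_j$ cover the set in question. By construction $\beta_1\le m_j$ on $D_j$, and $\delta^s\le m_j\lesssim\delta$. Inequality \eqref{vsmall} gives $v_\lambda\lesssim\ell_j^{-d}$ on $D_j$, so
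\begin{equation}\label{count}
\V\lesssim\V^++\#\mathcal J .
\end{equation}
Let $\mathcal J_0$ consist of the indices with $\ell_j\le\delta^{1/(2d)}$.

\medskip
\noindent{\bf Step 1: The large balls.} By disjointness, $\#(\mathcal J\setminus\mathcal J_0)\lesssim\delta^{-1/2}$. Suppose that some index $j$ lies outside $\mathcal J_0$. Then $m_j\le\delta$. The Lipschitz function $F=\min\{1,(\beta_1/\delta-1)_+\}$ therefore vanishes on $U\cap D_j$, which has volume $\gtrsim\delta^{1/2}$ by (F1). It equals one on a fixed open subset of $U$. The $L^1$ Poincar\'e inequality on the connected Lipschitz domain $U$ gives
\[
\delta^{1/2}\lesssim\inf_{b\in\R}\|F-b\|_{L^1(U)}\lesssim\|\nabla F\|_{L^1(U)}\lesssim\delta^{-1}\vol(U\cap\{\delta<\beta_1<2\delta\}).
\]
On the last set $v_\lambda\asymp\delta^{-d}$, so $\V^+\gtrsim\delta^{3/2-d}\ge\delta^{-1/2}$. In all cases, then, $\#(\mathcal J\setminus\mathcal J_0)\lesssim\V^+$. Together with \eqref{count}, this proves the inequality in (ii).

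\medskip
\noindent{\bf Step 2: The small balls.} Let $j\in\mathcal J_0$. Then $\ell_j<r_0$, so $\sup_{D_j}\beta_1=m_j$. Let $T$ be the Taylor polynomial of $B$ at $z_j$ of degree $\lceil2ds\rceil$. On $D_j$ we have
\[
|B-T|\lesssim\ell_j^{2ds+1}\le\delta^{1/(2d)}m_j,
\]
and hence $\sup_{D_j}|T|\asymp m_j$. By (F1), $U\cap D(z_j,\ell_j/5)$ contains a coordinate ball $D$ of radius $c\ell_j$. Equivalence of norms on polynomials shows that $|\nabla T|\lesssim m_j/\ell_j$ on $D_j$, and that $|T|\gtrsim m_j$ at some point of the inner half of $D$. Thus $D$ contains a ball $D_j'$ of radius $\asymp\ell_j$ on which one component of $B$ has constant sign and modulus $\gtrsim m_j$. By antisymmetry we may take it to be positive.

On $D_j'$ we have $\beta_1\asymp m_j\lesssim\delta$, so $v_\lambda\asymp\ell_j^{-d}$ by Lemma \ref{fiber}. The $D_j'$ are disjoint subsets of $U$, and so $\#\mathcal J_0\lesssim\V$. Combined with Step 1, this gives $\#\mathcal J\lesssim\V$. \qed

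\subsection{The proof of Proposition \ref{trace}}\label{app-trace}

We begin with a bound for local means in a splitting chart. With $B^\perp$ as in Lemma \ref{chart}, set
\[
\mathcal E(f):=\int_\II\big(f^2+|\nabla_wf|^2+|B^\perp\nabla_yf|^2\big).
\]

\begin{lemma}\label{capacity}
There is $\epsilon_0>0$ such that, for every $f\in C^1(\II)$ and every cube $I$ of half-side $\epsilon\le\epsilon_0$ centered at $(w_0,y_0)\in\frac12\II$,
\[
\Big(\frac1{|I|}\int_I|f|\Big)^2\lesssim\epsilon^{2-d}\log\Big(2+\frac1{\epsilon+|B^\perp(y_0)|}\Big)\,\mathcal E(f).
\]
\end{lemma}

\begin{proof}
Put $b=|B^\perp(y_0)|$. Let $V$ be the row of $B^\perp$ that contains an entry of largest modulus at $y_0$, regarded as a vector field in $y$, and let $\phi_\tau$ be its flow. Write $I=I_w\times I_y$, and let $I^*$ be the concentric double of $I_y$. For a small constant $\tau_0$, Gr\"onwall's inequality gives
\[
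|\phi_\tau(y)-y|\lesssim|\tau|(\epsilon+b)\qquad\text{for }y\in I^*,\ |\tau|\le2\tau_0,
\]
and the Jacobians of these maps are $\asymp1$. Set $L=c\epsilon/(\epsilon+b)$, with $c\le\tau_0$ small. Then:
\begin{enumerate}[label=(\alph*)]
\item $I_y\subset\phi_\tau(I^*)$ for $|\tau|\le L$.
\item Each point lies in $\phi_\tau(I^*)$ for a set of times $|\tau|\le\tau_0$ of measure $\lesssim L$.
\end{enumerate}
Claim (a) follows from the displacement bound. Claim (b) is trivial if $b\le C\epsilon$. If $b>C\epsilon$ with $C$ large, and $\tau_0$ is small, a trajectory that starts in $I^*$ stays for $|\tau|\le2\tau_0$ in a ball on which one component of $V$ has constant sign and modulus $\gtrsim b$. Two of its visits to $I^*$ are then at most $C'\epsilon/b$ apart in time, which proves (b).

On the three-dimensional box $(-1,1)^2\times(-\tau_0,\tau_0)$ define
\[
G(w,\tau)=\frac1{|I^*|}\int_{I^*}|f|(w,\phi_\tau(y))\,dy .
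\]
If $d=2$, this means $G(w,\tau)=|f(w)|$, with $b=0$. Since $|Vf|\le|B^\perp\nabla_yf|$, the Cauchy--Schwarz inequality, a change of variables, and (b) give $\|G\|_{W^1}^2\lesssim\epsilon^{2-d}L\,\mathcal E(f)$. By (a), $|I|^{-1}\int_I|f|\lesssim\int G\,d\nu$, where $\nu$ is the uniform probability measure on $I_w\times[-L,L]$.

Extend $G$ to $\R^3$ with comparable $W^1$ norm. Pairing $\nabla G$ with the gradient of the Newtonian potential of $\nu$ gives
\[
\Big(\int G\,d\nu\Big)^2\lesssim\|G\|_{W^1}^2\iint\frac{d\nu(x)\,d\nu(x')}{|x-x'|}
\lesssim\frac{\|G\|_{W^1}^2}L\int_0^{2L}\frac{d\tau}{\epsilon+\tau}
\lesssim\epsilon^{2-d}\log\Big(2+\frac L\epsilon\Big)\mathcal E(f).
\]
Since $L/\epsilon=c/(\epsilon+b)$, the lemma follows.
\end{proof}

By \eqref{S3}, $T$ has operator norm $\lesssim1$. It therefore suffices to find a closed subspace $\mathcal H_0\subset\HK$ of codimension $\lesssim\V$ such that $\|T|_{\mathcal H_0}\|_{\rm HS}^2\lesssim\V$. Let $A$ be a large constant, to be fixed in Step 2. Put $U^+=U\cap\{\beta_1\ge A\delta\}$, and let $D_j$, $j\in\mathcal J$, be the balls of Lemma \ref{cover} for this $A$. For $h\in\HK$ we write $F=S_\lambda h$.

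\medskip
\noindent{\bf Step 1: Splitting the seminorm.} Take a smooth compactly supported function of $\delta^{-2}$ times the squared Hilbert--Schmidt norm of $B$. This gives a cutoff $\zeta$ that equals one where $\beta_1\le A\delta$, is supported where $\beta_1\lesssim\delta$, and satisfies $|\nabla^i\zeta|\lesssim\delta^{-i}$. On its support, $\delta^i|\nabla^iB|\lesssim\delta$ for all $i\ge0$.

Each point of $D_j$ lies in a ball of radius $c\delta$ inside $D_j$. On that ball, the interpolation inequality for intermediate derivatives gives, for an integer $l>\max(i,s)$,
\[
\delta^i|\nabla^iB|\lesssim\sup_{D_j}|B|+\delta^l\sup_{D_j}|\nabla^lB|\lesssim m_j .
\]
Choose $u=\zeta F$ in the definition of $[F]_k$. On the open set $U\setminus U^+$ we have $u=F$. The Leibniz rule then gives
\begin{equation}\label{pointwise}
\|Th\|^2=\delta^{2k}[F]_k^2\lesssim\sum_{i\le k+1}\int_{U^+}\delta^{2i}|\nabla^iF|^2+\sum_{j\in\mathcal J}\sum_{|\alpha|\le k}\int_{D_j}m_j^2\,|\nabla F_{j,\alpha}|^2 ,
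\end{equation}
where $F_{j,\alpha}=\delta^{|\alpha|}\partial^\alpha F$ in the coordinates of $D_j$.

\medskip
\noindent{\bf Step 2: The region $U^+$.} By (F2) there are disjoint balls $D(z_a,c\rho_a)$, with $z_a\in U^+$ and $\rho_a=\beta_1(z_a)$, whose fivefold dilates cover $U^+$. Let $\Psi_a$ be the chart of Lemma \ref{chart} at $z_a$ with $t=c_0\rho_a$. For small $c$, the sets $\Psi_a(\frac12\II)$ cover $U^+$. If $z=\Psi_a(x_0)$ with $x_0\in\frac12\II$, the ball in \eqref{S1} lies in the image of the cube centered at $x_0$ of half-side $\epsilon_a=C\delta/\rho_a$. These constants do not depend on $A$, and we fix $A$ so that $\epsilon_a\le\epsilon_0$.

Let $f=h\circ\Psi_a$, and let $f_0(y)$ be the mean of $f$ over $w$. Divide $(-1,1)^{d-2}$ into $\asymp\epsilon_a^{2-d}$ cubes of side $\asymp\epsilon_a$. We impose two sets of linear conditions on $h$:
\begin{itemize}
\item $h$ is orthogonal on $D(z_a,c_0\rho_a)$ to the polynomials of degree less than $s$;
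\item $f_0$ is orthogonal on each small cube to the polynomials of degree less than $s$. If $d=2$, this means $f_0=0$.
\end{itemize}
By (F1) and \eqref{vlarge}, the integral of $v_\lambda$ over $U\cap D(z_a,c\rho_a)$ is $\gtrsim\epsilon_a^{2-d}$. The total number of these conditions, over all $a$, is thus $\lesssim\V$.

By (F3) and Lemma \ref{chart}(i), the first set of conditions gives $\|f\|_{W^s(\II)}\lesssim\rho_a^{s-d/2}\|h\|_{\HK}$. The second then gives
\[
\|f_0\|_{L^2}\lesssim\epsilon_a^s\|f_0\|_{W^s}\lesssim\epsilon_a^s\|f\|_{W^s(\II)}\lesssim\rho_a^{-d/2}\delta^s\|h\|_{\HK}.
\]
The Poincar\'e inequality gives $\|f-f_0\|_{L^2}\lesssim\|\nabla_wf\|_{L^2}$. Together with \eqref{split}, these bounds show that $\mathcal E(f)\lesssim\rho_a^{-d}\|h\|_\lambda^2$. Now \eqref{S1}, Lemma \ref{capacity}, \eqref{split}, and \eqref{vlarge} imply
\begin{equation}\label{plus}
\delta^{2i}|\nabla^iF(z)|^2\lesssim\frac{\delta^{2-d}}{\beta_1(z)^2}\log\Big(2+\frac{\beta_1(z)}{\delta+\beta_2(z)}\Big)\|h\|_\lambda^2\asymp v_\lambda(z)\|h\|_\lambda^2,\qquad z\in U^+ .
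\end{equation}

\medskip
\noindent{\bf Step 3: The balls $D_j$.} We further require each $F_{j,\alpha}$ to be orthogonal on $D_j$ to the polynomials of degree less than $s$. The number of these conditions is $\lesssim\#\mathcal J\lesssim\V$. By \eqref{S2}, $|F_{j,\alpha}|_{s,D_j}\lesssim\|h\|_{\HK}$. Since $s>d/2+1$, (F3) and the Sobolev embedding give
\begin{equation}\label{minus}
m_j^2|\nabla F_{j,\alpha}(z)|^2\lesssim m_j^2\ell_j^{2s-2-d}\|h\|_{\HK}^2\le\ell_j^{-d}\|h\|_\lambda^2,\qquad z\in D_j .
\end{equation}

\medskip
\noindent{\bf Step 4: Summation.} Let $\mathcal H_0$ be the subspace defined by all these continuous linear conditions, and sum \eqref{pointwise} over a $\|\cdot\|_\lambda$-orthonormal basis of $\mathcal H_0$. At each point, the integrands are sums of a bounded number of squares of linear functionals of $h$. The sum of the squares of a functional over an orthonormal basis is its squared norm. Hence \eqref{plus} and \eqref{minus} give
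\[
\|T|_{\mathcal H_0}\|_{\rm HS}^2\lesssim\int_{U^+}v_\lambda+\#\mathcal J\lesssim\V(\lambda),
\]
as required. \qed

\subsection{The proof of Proposition \ref{lower}}\label{app-lower}

We use Assouad's method \cite[Section 2.7]{Tsy} in the following form.

\begin{lemma}\label{assouad}
Let $h_i\in C_c^\infty(U)$ be finitely many functions, and let $L_i$ be linear functionals on $W^k(U)$ with $L_i(h_i)=1$ and $L_i(h_j)=0$ for $i\ne j$. Suppose that, for all $e$ and all real vectors $\theta$,
\begin{equation}\label{conditions}
\sum_iL_i(e)^2\lesssim\delta^{2k}[e]_k^2,\qquad\Big\|\sum_i\theta_ih_i\Big\|_{W^s(\Omega)}\lesssim\delta^{-s}|\theta|,\qquad\|X_{h_i}\|_{L^2}\lesssim b_i .
\end{equation}
Then, for Gaussian noise, $\mathcal R_k(N)\gtrsim\delta^{-2k}\min\{\lambda,\Sigma/N\}$, where $\Sigma=\sum_ib_i^{-2}$.
\end{lemma}

\begin{proof}
For signs $\omega_i=\pm1$, let $H_\omega=\tau\sum_i\omega_ih_i/b_i$, with $\tau^2=c\min\{\lambda/\Sigma,1/N\}$. For small $c$, all the $H_\omega$ have extensions of norm at most $R$. Changing one sign gives a Kullback--Leibler divergence of at most $CN\tau^2/\sigma^2\le1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. For any estimator $h$, the average over $\omega$ of $\E\,L_i(h-H_\omega)^2$ is therefore at least $\tau^2/(4b_i^2)$. Sum over $i$ and apply the first inequality in \eqref{conditions}.
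\end{proof}

We construct two such families.

\medskip
\noindent{\bf Step 1: Cells in the region $\beta_1\ge\delta$.} In Steps 1 to 3 we assume that $k=0$ or $d\ge3$. Apply (F2) to the balls of radius $\frac{c_0}{10}\sqrt{\delta\beta_1(z)}$ centered at the points $z\in U$ with $\beta_1(z)\ge\delta$. By (F1), each selected ball contains a ball $D=D(z,t)\subset U$ of comparable radius, which we call a cell. The cells are disjoint.

Fix a cell and put $\rho=\beta_1(z)$. Then $\rho\ge\delta/2$, $t\asymp\sqrt{\delta\rho}$, and $t\le c_0\rho$. Let $\Psi$ be the corresponding chart of Lemma \ref{chart}. With a large constant $n_0$, set
\[
n=\big\lceil n_0\sqrt{\rho/\delta}\,\big\rceil\asymp\frac t\delta\asymp\frac\rho t,\qquad\varpi=\frac{t+\beta_2(z)}\rho,\qquad\text{so that }\frac1n\lesssim\varpi\lesssim1 .
\]
Let $D^*$ be the fivefold dilate of the selected ball that contains $D$. Since $\beta_1$ and $\beta_2$ are Lipschitz, $\beta_1\asymp\rho$ and $\sqrt{\delta\beta_1}+\beta_2\asymp\rho\varpi$ on $D^*$. The last expression in \eqref{vlarge} gives
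\begin{equation}\label{cell}
\int_{D^*}v_\lambda\asymp t^d\delta^{2-d}\rho^{-2}\log(2+1/\varpi)\asymp n^{d-4}\log(2+1/\varpi).
\end{equation}

\medskip
\noindent{\bf Step 2: The functionals on a cell.} Fix $\varphi=\partial_1^k\varphi_0\ne0$, with $\varphi_0\in C_c^\infty((0,1)^{d-2})$. Let $Y$ be the span of $n^{d-2}$ translates of $\varphi(ny)$ with disjoint supports in $(0,1)^{d-2}$. If $d=2$, let $Y=\R$. Integrating by parts $k$ times shows that the $L^2$ projection $\pi_Y$ onto $Y$ satisfies
\begin{equation}\label{proj}
\|\pi_YG\|_{L^2}\lesssim n^{-k}\|G\|_{W^k}.
\end{equation}
For $\kappa\in\{1,\dots,n\}^2$, put
\[
C_\kappa(w)=4\cos(2\pi\kappa_1q)\cos(2\pi\kappa_2p),\qquad C'_\kappa(w)=4\sin(2\pi\kappa_1q)\cos(2\pi\kappa_2p).
\]
Each of these two systems is orthonormal on $[0,\frac12]^2$. Let $\mathbf a$ be the second row of $M^{-1}$. For $\phi\in Y$, a function $e$, and a vector field $X$, define
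\[
L_{\kappa,\phi}(e)=t^{d/2}\int(e\circ\Psi)\,C_\kappa(w)\phi(y),\qquad
L'_{\kappa,\phi}(X)=t^{d/2}\int\mathbf a\cdot(X\circ\Psi)\,C'_\kappa(w)\phi(y),
\]
where both integrals are over $[0,\frac12]^2\times(-1,1)^{d-2}$. An integration by parts in $q$, which has no boundary terms, together with \eqref{split}, gives
\begin{equation}\label{ibp}
L_{\kappa,\phi}(u)=\frac t{2\pi\kappa_1\rho}\,L'_{\kappa,\phi}(X_u)\quad\text{for smooth }u.
\end{equation}

Let $Y_\kappa$ consist of those $\phi\in Y$ for which $L_{\kappa,\phi}$ and $L'_{\kappa,\phi}$ vanish on all functions and vector fields that are polynomial of degree less than $k$ in normal coordinates. Its codimension in $Y$ is bounded, and is zero if $k=0$. For $n_0$ large we thus have $\dim Y_\kappa\ge n^{d-2}/2$. From now on, $\phi$ runs over an orthonormal basis of $Y_\kappa$.

Subtract from $e$ its projection on $D$ onto the polynomials of degree less than $k$. This does not change $L_{\kappa,\phi}(e)$. Bessel's inequality, \eqref{proj}, and (F3) then give
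\[
\sum_{\kappa,\phi}L_{\kappa,\phi}(e)^2\lesssim(t/n)^{2k}\|e\|_{W^k(D)}^2\asymp\delta^{2k}\|e\|_{W^k(D)}^2 .
\]
Since $\mathbf a$ has bounded derivatives, the same argument gives $\sum L'_{\kappa,\phi}(X)^2\lesssim\delta^{2k}\|X\|_{W^k(D)}^2$. Write $e=(e-u)+u$, apply \eqref{ibp} to the second term, sum over the disjoint cells, and minimize over $u$. This proves the first inequality in \eqref{conditions}.

\medskip
\noindent{\bf Step 3: The functions on a cell.} Fix $\chi\in C_c^\infty((-1,1)^2)$ equal to one on $[0,\frac12]^2$. Define $h_{\kappa,\phi}$ by
\[
h_{\kappa,\phi}\circ\Psi=t^{-d/2}\chi(w)C_\kappa(w)\phi(y),
\]
and extend it by zero. These functions are biorthogonal to the $L_{\kappa,\phi}$. On their span, each derivative in the chart costs at most a factor $Cn$ in $L^2$, and $n/t\asymp\delta^{-1}$. As the cells are disjoint, the whole family satisfies $\|\sum_i\theta_ih_i\|_{W^l}\lesssim\delta^{-l}|\theta|$ for every integer $l\ge0$. Interpolation gives the second inequality in \eqref{conditions}.

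By \eqref{split}, $|B^\perp|\lesssim\varpi$ on the chart. The third inequality therefore holds with $b_{\kappa,\phi}^2=n^2(|\kappa|^2+n^2\varpi^2)$. The contribution of the cell to $\Sigma$ is at least
\[
\frac{n^{d-4}}2\sum_\kappa\frac1{|\kappa|^2+n^2\varpi^2}\gtrsim n^{d-4}\log(2+1/\varpi).
\]
The balls $D^*$ cover $U\cap\{\beta_1\ge\delta\}$, so \eqref{cell} gives $\Sigma\gtrsim\V^+$. By Lemma \ref{assouad},
\begin{equation}\label{lowerplus}
\mathcal R_k(N)\gtrsim\lambda^{-k/s}\min\{\lambda,\V^+(\lambda)/N\}\qquad\text{if }k=0\text{ or }d\ge3 .
\end{equation}

\medskip
\noindent{\bf Step 4: The region $\beta_1\le\delta$.} Let $k=0$, and take the balls $D_j'$, $j\in\mathcal J_0$, of Lemma \ref{cover} with $A=1$. Let $x_0$ be the center of $D_j'$, and let $B^{ab}\asymp m_j$ on it. Let $\chi_j\ge0$ be an $L^2$-normalized dilate of a fixed bump, supported in the inner half of $D_j'$. Let $\widetilde\chi_j\in C_c^\infty(D_j')$ be a dilate of a fixed cutoff, equal to one on that half. Set
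\[
h_j=m_j^{-1}\ell_j^{-d/2}(x^a-x_0^a)\widetilde\chi_j,\qquad
L_j(e)=-\gamma_j\int e\sum_i\partial_i(B^{ib}\chi_j)\,dx .
\]
For smooth $u$ we have $L_j(u)=\gamma_j\int\{u,x^b\}\chi_j\,dx$. Hence $L_j(h_j)=1$ for a suitable $\gamma_j\asymp1$, and $|L_j(u)|\lesssim\|X_u\|_{L^2(D_j')}$. Since $m_j/\ell_j\lesssim1$, also $|L_j(e)|\lesssim\|e\|_{L^2(D_j')}$. Writing $e=(e-u)+u$ and using disjointness, we get $\sum_jL_j(e)^2\lesssim[e]_0^2$.

Next, $\|X_{h_j}\|_{L^2}\lesssim1$. For every integer $l\ge0$,
\[
\Big\|\sum_j\theta_jh_j\Big\|_{W^l}^2\lesssim\delta^{-2s}\sum_j\ell_j^{2(s-l)}\theta_j^2 .
\]
By interpolation of weighted $\ell^2$ spaces \cite[Section 5.4]{BL}, this also holds for $l=s$. Lemma \ref{assouad} with $b_j=1$ gives $\mathcal R_0(N)\gtrsim\min\{\lambda,\#\mathcal J_0/N\}$. Combine this with \eqref{lowerplus} and with $\V\lesssim\V^++\#\mathcal J_0$ to finish the proof. \qed

\subsection{The proof of Proposition \ref{sub}}\label{app-sub}

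Here $\lambda>0$ is arbitrary. By Weinstein's theorem \cite{Wei}, there are coordinates $(x,y)\in\R^{d-m}\times\R^m$ about the given point, with $0<m<d$, in which $B$ is the sum of a canonical symplectic tensor in $x$ and a tensor in $y$ that vanishes at $y=0$. In particular, $|\partial_{x_1}u|\lesssim|X_u|$. All the functions below are supported in a fixed small neighborhood of the point, inside $U$. We denote by $\mathcal R$ the worst-case risk of $\hh$.

\medskip
\noindent{\bf Step 1: The bias.} Let $f=\partial_{x_1}\psi(x)\,t^{-m/2}\varphi(y/t)$, where $\psi$ and $\varphi_0$ are fixed bumps, $\varphi=\partial_1^{\lceil s\rceil}\varphi_0$, and $\int f^2=1$. Put $L(e)=\int ef$. Since the transverse tensor is $O(t)$ on the support of $f$, we have $\|X_f\|_{L^2}\lesssim1$. Also $\|f\|_{\HK}\lesssim t^{-s}$. Integration by parts in $x_1$ gives $|L(e)|\lesssim[e]_0$. Integration by parts in $y_1$ and interpolation give $|L(h)|\lesssim t^s\|h\|_{\HK}$.

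By spectral calculus, $\|\overline f\|_{\HK}^2\le\lambda^{-1}\langle Q_Nf,f\rangle_{\HK}$, so $\E\|\overline f\|_{\HK}^2\lesssim\lambda^{-1}$. Taking $t^{2s}=c\min(\lambda,1)$ with $c$ small, we obtain $|\E L(\overline f)|\le1/2$. The Hamiltonian $H=c't^sf$ has norm at most $R$ for small $c'$, and it satisfies $|\E L(\hh-H)|\ge c't^s/2$. Hence $\mathcal R\gtrsim\min(\lambda,1)$.

\medskip
\noindent{\bf Step 2: The variance.} By Step 1 we may assume that $\lambda$ is small. Put $\lambda'=\max(\lambda,1/N)$, and now let $t^{2s-2}=C\lambda'$ with $C$ large. Take $\asymp t^{-d}$ disjointly supported, $L^2$-normalized functions $f_i$, which are translates of a dilate of width $t$ of the $x_1$-derivative of a fixed bump. Put $L_i(e)=\int ef_i$. Scaling and integration by parts give
\[
\sum_iL_i(e)^2\lesssim[e]_0^2,\qquad|L_i(h)|\lesssim t\|X_h\|_{L^2(U)},\qquad\|f_i\|_{\HK}\lesssim t^{-s},\qquad\|X_{f_i}\|_{L^2}\lesssim t^{-1}.
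\]
By \eqref{bias}, $\|\overline{f_i}-f_i\|_{\lambda',N}^2\le2\lambda'\|f_i\|_{\HK}^2$. On $\mathcal G_N$, Lemma \ref{sampling} then gives $|L_i(\overline{f_i})-1|\lesssim t^{1-s}\sqrt{\lambda'}$. For $C$ large, this implies $L_i(\overline{f_i})\ge1/2$.

The estimator is linear in the observations. Thus $L_i(\hh)=\sum_ng(\omega_n,\mathbf X^{(n)})$ and $L_i(\overline{f_i})=\sum_ng(\omega_n,X_{f_i}(\Zn))$, for vectors $\omega_n$ that do not depend on the noise. By the Cauchy--Schwarz inequality, the conditional variance of $L_i(\hh)$ on $\mathcal G_N$ is
\[
\sigma^2\sum_n|\omega_n|^2\ge\frac{\sigma^2}{4\sum_n|X_{f_i}(\Zn)|^2}.
\]
By Markov's inequality and Lemma \ref{sampling}, this variance is $\gtrsim t^2/N$ with probability at least $1/2$. Taking $H=0$ and summing over $i$ gives $\mathcal R\gtrsim t^{2-d}/N$.

\medskip
Altogether, for small $\lambda$,
\[
\mathcal R\gtrsim\lambda+N^{-1}\max(\lambda,1/N)^{-(d-2)/(2s-2)} .
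\]
Let $\lambda_*=N^{-(2s-2)/(2s+d-4)}$, which is at least $1/N$. If $\lambda\ge\lambda_*$, the first term is at least $\lambda_*$. If $\lambda\le\lambda_*$, the second term is at least $\lambda_*$. \qed

\end{document}
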